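\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Binomial Law for Noisy-Sudocodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Noisy-Sudocodes algorithm of Ma, Baron, and Needell sets a signal coefficient to zero when enough of the measurements containing it are small. Its analysis rests on the result that the number of such measurements is asymptotically binomial. We prove this result with one coupling and one union bound. If every measurement is taken of its own independent signal, then the count is exactly binomial. These signals can be spliced into a single signal that, with high probability, gives the same count. The proof computes no transform or limiting distribution, and it bounds the error in total variation by $O(1/N)$ for signals of length $N$ at any bounded measurement rate. As supplements, we use the same coupling to show that the noise due to false alarms is asymptotically Gaussian, and we determine how fast the number of measurements may grow.
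\end{abstract}

\section{Introduction}
Compressed sensing (CS) seeks to recover a sparse vector $\bx\in\mathbb{R}^N$ from $M<N$ noisy linear observations $\by=\Phi\bx+\bz$. When $\Phi$ is also sparse, a small entry of $\by$ is evidence that the coefficients it contains are zero. Noisy-Sudocodes~\cite{MBN} counts these pieces of evidence for each coefficient. Predicting its error rates requires the law of the count, and the obstacle is that all the measurements depend on the same signal.

{\bf Prior art:}
Ma, Baron, and Needell~\cite{MBN} extended the Sudocodes algorithm~\cite{Sudo} to noisy measurements. Their main theoretical result~\cite[Lemma~1]{MBN} states that the count is asymptotically binomial. Their proof finds the joint law of one column's contributions to the measurements, takes its characteristic function, and checks that the limit of the $N$th power factorizes. The calculation is written out for one and two measurements and asserted for any fixed number. The passage from a fixed number of measurements to a count over $M\to\infty$ of them is not spelled out, and no rate is proved.

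We know of no other written proof, but sparse graph theory offers a standard route. The scarcity of short cycles has been used to obtain independence since the work of Gallager~\cite{Gallager}; see also Richardson and Urbanke~\cite{RU}. For Bernoulli matrices, the neighborhood of a coefficient converges to a Poisson tree~\cite[Proposition~4.1]{Montanari}. One could establish this limit, find the law of the count on the tree by Poisson thinning, and then show that the binomial law has the same limit.

In related work, Li and Zhang~\cite{LZ} use the independence of the rows to derive exact binomial formulas for a fixed signal. The parameter in such a formula depends on the whole signal, whereas the parameter in~\cite{MBN} depends on one coefficient. Mendoza-Smith, Tanner, and Wechsung~\cite{MTW} use the limiting law of sparse sums to design a robust decoder.

{\bf Contributions:}
We prove \cite[Lemma~1]{MBN}, with an explicit error bound, by constructing the count and its binomial approximation on one probability space. From the sparse graph approach we borrow only the count of cycles of length four. Coupling~\cite{Lindvall} and the replacement of shared variables by independent copies~\cite{dlPG} are also classical. Our observation is that copying the signal while leaving the matrix untouched produces exactly the required binomial law at finite $N$. There is then no limit to identify and nothing to convert back.

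{\bf Organization:}
Section~\ref{sec.algo} recalls the algorithm, Section~\ref{sec.analysis} states the results, and Section~\ref{sec.conclusion} concludes. Appendix~A is the entire proof of the main result. Appendices~B and~C prove the two supplements and are not used in it.

\section{Two-Part Reconstruction}
\label{sec.algo}
Write $[N]=\{1,\dots,N\}$. The algorithm of~\cite{MBN} has a threshold $\epsilon\ge0$ and an integer parameter $c\geq1$.

{\bf Part 1:} The input is $\by=\Phi\bx+\bz$, where $\Phi\in\mathbb{R}^{M\times N}$ is sparse. For $j\in[N]$, let
\[
\Omega_j=\{i\in[M]:\Phi_{ij}\ne0\},\qquad
S_j=\big|\{i\in\Omega_j:|y_i|<\epsilon\}\big|.
\]
Coefficient $j$ is declared to be zero if $S_j\ge c$.

{\bf Part 2:} A CS algorithm estimates the other coefficients from further measurements $\by_2=\Phi_2\bx+\bz_2$, where $\Phi_2\in\mathbb{R}^{M_2\times N}$ is dense.

\section{Analysis of Noisy-Sudocodes by Coupling}
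\label{sec.analysis}
\subsection{Problem setting}
We use the model of \cite[Section~III-A]{MBN}. Fix $s\in(0,1)$ and $d>0$, and let $N\geq 2$ be large enough that
\[
q=\frac{d}{sN}<1.
\]
Each $x_k$ is zero with probability $1-s$ and standard Gaussian otherwise. Each $\Phi_{ik}$ equals $\gamma=\sqrt{s/d}$ with probability $q$ and is zero otherwise. The entries of $\bz$ are $\mathcal{N}(0,\sigma_z^2)$, and those of $\Phi_2$ are $\mathcal{N}(0,1/N)$. All of these variables are independent.

\subsection{Analysis of Part 1}
{\bf The binomial law:}
Given $x_j=a$, any one row contributes to $S_j$ with probability
\begin{equation}
\label{eq.P}
P_{\epsilon,d}(a)=\PP(\Phi_{ij}\ne0,\ |y_i|<\epsilon\mid x_j=a).
\end{equation}
Let $S_B\sim\Bin(M,P_{\epsilon,d}(a))$. Since the law of $S_B$ changes with $N$, convergence of $S_j$ to $S_B$ means that the two laws approach each other. We measure this in total variation:
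\[
\Delta(a)=\sup_{A\subseteq\{0,\dots,M\}}\big|\PP(S_j\in A\mid x_j=a)-\PP(S_B\in A)\big|.
\]

\noindent{\bf Lemma 1 (main result):} For all $M\geq1$, $j\in[N]$, $a\in\mathbb{R}$, and $\epsilon\ge0$,
\begin{equation}
\label{eq.main}
\Delta(a)\le\frac{d^4M^2}{s^3N^3}.
\end{equation}
In particular, if $M<N$, or more generally $M=O(N)$, then $\Delta(a)=O(1/N)$ uniformly in $j$, $a$, $\epsilon$, and $\sigma_z$.

Appendix~A gives the proof. The idea is that only the rows in $\Omega_j$ affect $S_j$, and these rows rarely share a second column. Each of them can therefore supply its own part of the signal.

{\bf Error probabilities:}
Let
\[
F(a)=\sum_{m=c}^{M}\binom{M}{m}P_{\epsilon,d}(a)^m\big(1-P_{\epsilon,d}(a)\big)^{M-m}.
\]
Lemma~1 yields the formulas of~\cite{MBN} for missed detections and false alarms,
\[
\PP(S_j<c\mid x_j=0)\approx1-F(0),\qquad
\PP(S_j\ge c\mid x_j\ne0)\approx\int_{-\infty}^{\infty}F(a)\frac{e^{-a^2/2}}{\sqrt{2\pi}}\,\mathrm{d}a,
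\]
each with absolute error at most the right side of~\eqref{eq.main}. The proof uses neither Gaussianity nor the form of the test $|y_i|<\epsilon$. It thus also covers the sparse Laplace input and the 1-bit magnitude quantizer considered in~\cite{MBN}.

{\bf Beyond bounded measurement rates:}
Lemma~1 covers the CS regime $M<N$ of~\cite{MBN} and the rates up to $2$ used there for 1-bit CS. Because \cite[Lemma~1]{MBN} does not itself mention the growth of $M$, we also record exactly how far its conclusion extends.

\noindent{\bf Proposition 1:} For all $M$ and $a$, we have $\Delta(a)\le q\sqrt{M/2}$, which vanishes if $M=o(N^2)$. Conversely, fix $a\in\mathbb{R}$, $\epsilon>0$, and $\sigma_z>0$. If $M/N^2\not\to0$, then
\[
\sup_t\big|\PP(S_j\le t\mid x_j=a)-\PP(S_B\le t)\big|\not\to0.
\]

This supplement needs different tools and is proved in Appendix~C.

\subsection{The noise passed to Part 2}
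{\bf Gaussianity:}
Let $\FA=\{j:x_j\ne0,\ S_j\ge c\}$ be the set of false alarms. Part~2 treats these coefficients as zero, so it sees the additional noise $\bz_{\FA}=\Phi_{2,\FA}\bx_{\FA}$, where the subscript selects columns of $\Phi_2$ and entries of $\bx$. The following is a quantitative form of \cite[Lemma~2]{MBN}.

\noindent{\bf Lemma 2:} Suppose that $M,M_2=O(N)$, and let $\sigma_{\FA}^2=\EE\|\bx_{\FA}\|_2^2/N$. Then $\bz_{\FA}$ can be coupled with $\mathbf{w}\sim\mathcal{N}(0,\sigma_{\FA}^2I)$ so that
\[
\EE\|\bz_{\FA}-\mathbf{w}\|_\infty^2=O\big(N^{-1/2}\log N\big).
\]

Appendix~B gives the proof. Conditioned on the signal and Part~1, the vector $\bz_{\FA}$ is exactly Gaussian. Its conditional variance concentrates, as we show by applying the coupling to two coefficients at once.

\section{Conclusion}
\label{sec.conclusion}
The binomial formulas for Noisy-Sudocodes are exact in a system where every row measures a fresh signal. A given coefficient can distinguish that system from the real one only through a cycle of length four in the matrix. Counting these cycles proves the binomial law and bounds its error.

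\section*{Appendix A: Proof of Lemma 1}
{\bf One signal per row:}
Draw $\Phi$ and $\bz$. Independently of them, draw $M$ independent signals $\bx^1,\dots,\bx^M$, each with the law of $\bx$ given $x_j=a$. Set
\[
y_i'=\sum_{k}\Phi_{ik}x^i_k+z_i,\qquad
S_B=\sum_{i=1}^M\mathbf{1}\{\Phi_{ij}\ne0,\ |y_i'|<\epsilon\}.
\]
The $i$th indicator depends only on row $i$ of $\Phi$, on $\bx^i$, and on $z_i$. The indicators are therefore independent, and $S_B\sim\Bin(M,P_{\epsilon,d}(a))$ by~\eqref{eq.P}.

{\bf Splicing:}
For each $k\in[N]$, let $r(k)$ be the first row in $\Omega_j\cap\Omega_k$, or $1$ if there is none, and put
\[
x_k=x_k^{r(k)}.
\]
Given $(\Phi,\bz)$, the indices $r(k)$ are fixed, so the $x_k$ are independent and have the required laws, with $x_j=a$. Hence $\by=\Phi\bx+\bz$ is an instance of the true model given $x_j=a$. Let $S_j$ be its count.

{\bf Union bound:}
If $S_j\ne S_B$, then $y_i\ne y_i'$ for some $i\in\Omega_j$, so $x_k^{r(k)}\ne x_k^i$ for some $k$ with $\Phi_{ik}\ne0$. Here $k\ne j$, because all the signals agree at $j$. Also $r(k)<i$, because $i\in\Omega_j\cap\Omega_k$ and $r(k)\neq i$. Thus there are rows $r<i$ and a column $k\ne j$ such that
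\[
\Phi_{rj}\Phi_{rk}\Phi_{ij}\Phi_{ik}\ne0\qquad\text{and}\qquad x_k^r\ne x_k^i.
\]
For fixed $r,i,k$, these two events are independent. The first has probability $q^4$. The second has probability at most $2s$, since one of the two values must be nonzero. The events $S_j\in A$ and $S_B\in A$ can differ only if $S_j\ne S_B$, and so
\[
\Delta(a)\le\PP(S_j\ne S_B)\le\binom{M}{2}(N-1)\,2sq^4\le\frac{d^4M^2}{s^3N^3}.\qquad\blacksquare
\]

\section*{Appendix B: Proof of Lemma 2}
{\bf Two coefficients:}
Fix $j\ne l$ and condition on $x_j=a$ and $x_l=b$. Repeat Appendix~A with these two values in every $\bx^i$, and with $r(k)$ the first row in $(\Omega_j\cup\Omega_l)\cap\Omega_k$, or $1$ if there is none. A row lies in $\Omega_j\cup\Omega_l$ with probability at most $2q$, so $q^4$ is replaced by $4q^4$. Thus, except with probability $4d^4M^2/(s^3N^3)$, the pair $(S_j,S_l)$ equals the sum of the $M$ independent pairs
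\[
\big(\mathbf{1}\{\Phi_{ij}\ne0,\ |y_i'|<\epsilon\},\ \mathbf{1}\{\Phi_{il}\ne0,\ |y_i'|<\epsilon\}\big).
\]

Compare one such pair with two independent Bernoulli variables of means $P_{\epsilon,d}(a)$ and $P_{\epsilon,d}(b)$. Both laws give $(1,1)$ mass at most $q^2$. Their corresponding means differ by at most $q^2$, since the value of the other coefficient matters only if the row contains both $j$ and $l$. The masses of $(1,1)$, $(1,0)$, and $(0,1)$ therefore differ by at most $q^2$, $2q^2$, and $2q^2$, and the total variation distance is at most $5q^2$. Summing over the rows, the conditional law of $(S_j,S_l)$ is within
\[
\delta=\frac{4d^4M^2}{s^3N^3}+5Mq^2=O(1/N)
\]
of the product of the two binomial laws, uniformly in $a$ and $b$.

{\bf Concentration:}
Remove the conditioning, and let $U_j=x_j^2\mathbf{1}\{S_j\ge c\}$ and $\mu=\EE[x_j^2F(x_j)]$. Since $\EE x_j^2=s$, the preceding bound gives
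\[
|\EE[U_jU_l]-\mu^2|\le\delta s^2,\qquad|\EE U_j-\mu|\le\delta s.
\]
Both $\mu$ and $\EE U_j$ lie in $[0,s]$, so $|\operatorname{Cov}(U_j,U_l)|\le3\delta s^2$. Also $\EE U_j^2\le3s$. Hence $V=\|\bx_{\FA}\|_2^2/N=\frac1N\sum_jU_j$ has mean $\sigma_{\FA}^2$ and variance $O(1/N)$.

{\bf Gaussianity:}
Given $(\bx,\Phi,\bz)$, we have $\bz_{\FA}\sim\mathcal{N}(0,VI)$. We may thus write $\bz_{\FA}=\sqrt V\,\mathbf{g}$ with $\mathbf{g}\sim\mathcal{N}(0,I)$ independent of $V$. Put $\mathbf{w}=\sigma_{\FA}\mathbf{g}$. Jensen's inequality and $\EE e^{g_i^2/4}=\sqrt2$ give $\EE\|\mathbf{g}\|_\infty^2\le4\log(\sqrt2M_2)$. Since $(\sqrt V-\sigma_{\FA})^2\le|V-\sigma_{\FA}^2|$,
\[
\EE\|\bz_{\FA}-\mathbf{w}\|_\infty^2\le4\log(\sqrt2M_2)\sqrt{\Var V}=O\big(N^{-1/2}\log N\big).\qquad\blacksquare
\]

\section*{Appendix C: Proof of Proposition 1}
Condition on $x_j=a$ throughout, and define
\[
f=\mathbf{1}\Big\{\Big|\gamma a+\sum_{k\ne j}\Phi_{1k}x_k+z_1\Big|<\epsilon\Big\},\qquad
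h=\EE[f\mid\bx],\qquad\bar h=\EE f.
\]
Given $\bx$, the rows contribute independently, so $S_j\sim\Bin(M,Q)$ with $Q=qh$. The mean of $Q$ is $p=q\bar h=P_{\epsilon,d}(a)$.

{\bf Upper bound:}
We first prove a case of the variance drop inequality of Hoeffding~\cite{Hoeffding} and of Madiman and Barron~\cite[Lemma~2]{MB}. Let $\omega$ consist of $z_1$ and the first row of $\Phi$, and set
\[
D_k=\EE[f\mid\omega,x_1,\dots,x_k]-\EE[f\mid\omega,x_1,\dots,x_{k-1}].
\]
Because $\omega$ is independent of $\bx$, the martingale differences of $h$ are $\EE[D_k\mid\bx]$. Because $D_k=0$ when $\Phi_{1k}=0$, the Cauchy--Schwarz inequality gives $(\EE[D_k\mid\bx])^2\le q\,\EE[D_k^2\mid\bx]$. By orthogonality of martingale differences,
\[
\Var h\le q\sum_k\EE D_k^2\le q\Var f=q\bar h(1-\bar h),
\]
and hence $\Var Q\le q^2p(1-p)$.

If $p=0$, both counts are zero. Otherwise, the relative entropy of Bernoulli$(Q)$ with respect to Bernoulli$(p)$ is at most $(Q-p)^2/(p(1-p))$, by $\log u\le u-1$. Pinsker's inequality bounds total variation by $\sqrt{D/2}$, where $D$ is the relative entropy in nats~\cite{CT}. Applying it to $M$ independent trials and averaging over $\bx$ gives
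\[
\Delta(a)\le\EE\sqrt{\frac{M(Q-p)^2}{2p(1-p)}}\le q\sqrt{M/2}.
\]

{\bf Fluctuations of $Q$:}
Now fix $a$, $\epsilon>0$, and $\sigma_z>0$. For $k\ne j$, let
\[
W=\sum_{l\ne j,k}\Phi_{1l}x_l+z_1,\qquad\psi(u)=\PP(|\gamma(a+u)+W|<\epsilon),
\]
so that $\EE[h\mid x_k]=(1-q)\psi(0)+q\psi(x_k)$. There is a constant $\beta>0$ such that, for large $N$,
\[
\psi(0)\ge(1-d/N)^{N-2}\,\PP(|\gamma a+z_1|<\epsilon)\ge2\beta.
\]
Since $\EE W^2\le s+\sigma_z^2$, Chebyshev's inequality gives $u_0>0$, independent of $N$, with $\psi(u)\le\beta$ for $u\ge u_0$. Thus $\Var\psi(x_k)\ge(1-s)\PP(x_k\ge u_0)\beta^2$, a positive constant. The variables $\EE[h\mid x_k]-\bar h$ are projections of $h-\bar h$ onto orthogonal subspaces, so $\Var h\ge(N-1)q^2\Var\psi(x_k)$.

In the other direction, changing one coefficient changes $h$ by at most $q$. The bounded differences inequality~\cite{McD} therefore gives $\PP(|h-\bar h|\ge t)\le2e^{-2t^2/(Nq^2)}$. Together these bounds show that, for some constant $\kappa>0$ and large $N$,
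\begin{equation}
\label{eq.Q}
\Var Q\ge\kappa N^{-3},\qquad\EE(Q-p)^4=O(N^{-6}).
\end{equation}

{\bf Converse:}
Pass to a subsequence on which $M/N^2$ is bounded away from zero, and let $v=M^2\Var Q$. Then $Mq\to\infty$, and $Mq=O(v)$ by~\eqref{eq.Q}. Put
\[
T=\frac{(S_j-MQ)+M(Q-p)}{\sqrt v},\qquad T_B=\frac{S_B-Mp}{\sqrt v}.
\]
A binomial variable with $M$ trials and parameter at most $q$ has fourth central moment at most $3(Mq)^2+Mq$. With~\eqref{eq.Q}, this bounds $\EE T^4$ and $\EE T_B^4$ by a constant $C$. The law of total variance gives $\Var S_j-\Var S_B=M(M-1)\Var Q$, and so
\[
1-\frac1M=\EE T^2-\EE T_B^2=\int_0^\infty2t\,\big(\PP(|T|>t)-\PP(|T_B|>t)\big)\,\mathrm{d}t.
\]
The integrand is at most $2t\min(1,Ct^{-4})$ in absolute value. If the distribution functions of $S_j$ and $S_B$ approached each other uniformly, the integral would tend to $0$ by dominated convergence. The left side tends to $1$, a contradiction.\hfill$\blacksquare$

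\begin{thebibliography}{13}
\bibitem{MBN}
Y.~Ma, D.~Baron, and D.~Needell, ``Two-part reconstruction with Noisy-Sudocodes,'' arXiv:1406.1569, June 2014.

\bibitem{Sudo}
S.~Sarvotham, D.~Baron, and R.~G. Baraniuk, ``Sudocodes -- Fast measurement and reconstruction of sparse signals,'' in \emph{Proc. Int. Symp. Inf. Theory}, Seattle, WA, July 2006.

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{RU}
T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp. 599--618, Feb. 2001.

\bibitem{Montanari}
A.~Montanari, ``Estimating random variables from random sparse observations,'' arXiv:0709.0145, Sept. 2007.

\bibitem{LZ}
P.~Li and C.-H. Zhang, ``Compressed sensing with very sparse Gaussian random projections,'' arXiv:1408.2504, Aug. 2014.

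\bibitem{MTW}
R.~Mendoza-Smith, J.~Tanner, and F.~Wechsung, ``A robust parallel algorithm for combinatorial compressed sensing,'' arXiv:1704.09012, 2017.

\bibitem{Lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{dlPG}
V.~H. de~la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{Hoeffding}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, no.~3, pp. 293--325, 1948.

\bibitem{MB}
M.~Madiman and A.~Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' arXiv:cs/0605047, May 2006.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{McD}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp. 148--188.
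\end{thebibliography}
\end{document}
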